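\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bN}{\mathbf N}
\newcommand{\bR}{\mathbf R}
\newcommand{\bT}{\mathbf T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
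\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\arcosh}{arcosh}

\title{The Exact Value of Finitely Many Forecasts in Signal-Adaptive Trading with Transient Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider liquidation with a general finite-variation signal, linear temporary impact $\lambda>0$, and linear transient impact given by a compact, nonnegative definite propagator. For exponential decay, Neuman and Vo\ss{} showed that the optimal strategy needs only two conditional expectations of the signal. The known solutions for general propagators use the entire forecast curve. We determine what can be achieved with $n$ forecasts, meaning conditional expectations of $n$ fixed linear functionals of the signal. The supremum of the shares of the optimal gain from the signal that they can guarantee for all signals is $1-\sup_t\sigma_n(t)^2$. Here $\sigma_n(t)$ is the $n$-th canonical correlation, in the cost-risk inner product, between round trips before time $t$ and trades after time $t$. Among convolution kernels, two forecasts guarantee the full gain only for an exponential plus a constant and for affine kernels. For power-law decay $t^{-\beta}$, $0<\beta<1$, one forecast guarantees the share $\sin^2(\pi\beta/2)$. As $\lambda\downarrow0$, the best share guaranteed by $n\sim c\log(1/\lambda)$ forecasts converges to
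\[
1-\frac{\cos^2(\pi\beta/2)}{\cosh^2\big(\pi^2(1-\beta)c\big)}.
\]
\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 93E20, 91G80, 47A20, 47B35
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] optimal liquidation, transient price impact, predictive signals, value of information, canonical correlations
\end{description}

\section{Introduction}

A large order moves the price against the trader who submits it. Part of this move disappears as soon as she stops trading, as in Almgren and Chriss~\cite{AC}. Another part fades gradually and makes her later trades more expensive. The fading is described by a propagator, which is exponential in the model of Obizhaeva and Wang~\cite{OW} and close to a power law in the data of Bouchaud et al.~\cite{BGPW}. We refer to~\cite{GSS} for the resulting execution problem without signals.

Traders also hold views on where the price is heading. Because positions are costly to change, the best trade today depends on the expected price at every later date. A full term structure of expected returns is a demanding input, and it is much simpler to maintain a few forecasts, such as the expected return until the close. One would therefore like to know how many forecasts an execution algorithm needs, which ones, and how much is lost by doing without the rest.

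The explicitly solved models give a first indication. With purely temporary impact, the optimal rates of Cartea and Jaimungal~\cite{CJ}, Lehalle and Neuman~\cite[Section 3]{LN} and Belak et al.~\cite{BMO} involve one conditional expectation of a weighted integral of the signal. Neuman and Vo\ss~\cite{NV} added exponentially decaying impact, building on G\^arleanu and Pedersen~\cite{GP}. Their forward-backward system has two backward equations, and their formula contains two such conditional expectations, however complicated the signal is. This structure is absent from the solutions for other propagators. Abi Jaber and Neuman~\cite{AJN} treat Volterra propagators through an $L^2$-valued backward equation, and their strategy uses the whole forecast curve. Forde et al.~\cite{FSS} solve the power-law case for Gaussian signals. Smerlak~\cite{Sme} solves the stationary problem by Wiener--Hopf factorization, with a forecast whose target moves with the current time. He notes that under power-law impact no finite-dimensional linear time-invariant system reproduces the optimal filter. These works do not determine what finitely many forecasts can achieve.

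The main result of the present paper, Theorem~\ref{thm:main}, does so exactly. It covers every horizon, all inventory penalties, every positive temporary impact and every compact, nonnegative definite propagator. The trader picks $n$ linear functionals of the signal in advance. She then observes their conditional expectations, together with the past of the price and of the signal. We compare her gain over the signal-blind schedule with that of a fully informed trader, in the worst case over all signals. The best guaranteed share is one minus the square of the largest $n$-th canonical correlation between past round trips and future trades. Any smaller share is secured by a linear strategy that does not depend on the law of the signal. No strategy secures a larger one, even if it is nonlinear and uses that law.

We draw two consequences. First, the two-forecast formula of~\cite{NV} characterizes their model among convolution kernels, up to permanent impact and an affine limiting case (Corollary~\ref{cor:exact}). Second, for the power law $t^{-\beta}$ there is a sharp threshold (Theorem~\ref{thm:power}). One forecast guarantees the share $\sin^2(\pi\beta/2)$. For any larger share below one, the number of forecasts needed grows like $\log(1/\lambda)$ as the temporary impact $\lambda$ vanishes, and we compute the exact constant.

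Our results also relate to competitive control. Goel and Hassibi~\cite{GH} and Sabag et al.~\cite{SLH} compare causal with clairvoyant controllers, the latter through a Nehari problem, and Yu et al.~\cite{Yu} study the value of a finite preview window. The resource in our problem is the dimension of the forecast rather than its reach. Canonical correlations of past and future come from time series analysis~\cite{JB}. Their use in rational approximation rests on the theorem of Adamjan, Arov and Krein~\cite{AAK}; see~\cite{Glo} for relative errors and~\cite{DV} for time-varying systems. Our Lemma~\ref{lem:completion} is a singular value version of the theorems of Arveson~\cite{Arv} and Parrott~\cite{Par}, which for matrices is due to Gohberg et al.~\cite{GRSW}. Approximating a power law by exponentials with geometrically spaced rates is also standard~\cite{BM}. What is new here, to our knowledge, is the exact link between these approximation problems and the information needed in stochastic control, together with the sharp law for power-law impact.

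Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:main} states the results. Examples follow in Section~\ref{sec:illustration}, and the proofs are given in Section~\ref{sec:proofs}.

\section{Model setup and problem formulation}\label{sec:setup}

We work in the model of~\cite{NV}, with a general propagator as in~\cite{AJN}. Fix $T>0$ and let $H\triangleq L^2([0,T];\mathbb R)$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$.

A \emph{signal model} consists of a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ satisfying the usual conditions and an unaffected price $P=\bar M+A$. Here $\bar M$ is a square integrable martingale. The signal $A$ is predictable, c\`adl\`ag and of finite variation, with $A_0=0$ and $\E[(\int_0^T|dA_s|)^2]<\infty$. We write $\E_t$ for the expectation given $\mathcal F_t$, and we do not assume that $\mathcal F_0$ is trivial.

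Let $\cA$ be the set of progressively measurable selling rates $u$ with $\E\|u\|^2<\infty$. The inventory and the price distortion are
\[
X^u_t\triangleq x-\int_0^tu_s\,ds,\qquad Y^u_t\triangleq y_t+(\bG u)_t,\qquad (\bG u)_t\triangleq\int_0^tG(t,s)u_s\,ds,
\]
where $x\in\mathbb R$ and $y\in H$ are deterministic. The following assumption is in force throughout.

\begin{assumption}\label{ass:G}
The operator $\bG$ is compact on $H$, and $\ip{\bG u}{u}\ge0$ for all $u\in H$.
\end{assumption}

The inequality says that transient impact costs are nonnegative. Compactness holds for square integrable kernels. By Young's inequality and approximation, it also holds for convolution kernels $G(t,s)=G(t-s)$ with $G\in L^1(0,T)$. In particular, the assumption covers the kernel $\kappa\gamma e^{-\rho(t-s)}$ of~\cite{NV} and the power laws $\kappa(t-s)^{-\beta}$ with $0<\beta<1$.

For $\lambda>0$ and $\phi,\varrho\ge0$, the trader maximizes
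\begin{equation}\label{def:J}
J(u)\triangleq\E\Big[\int_0^T(P_t-Y^u_t-\lambda u_t)u_t\,dt+X^u_TP_T-\phi\int_0^T(X^u_t)^2dt-\varrho(X^u_T)^2\Big].
\end{equation}
Let $\bR$ be the integral operator with kernel $2\phi(T-t\vee s)+2\varrho$, and put
\[
\bK\triangleq\bG+\bG^*,\qquad \bB\triangleq2\lambda I+\bK+\bR,\qquad (u,v)_B\triangleq\ip{\bB u}{v}.
\]
Since $\bK,\bR\ge0$, we have $2\lambda\|u\|^2\le\|u\|_B^2\le\|\bB\|\,\|u\|^2$. Expanding~\eqref{def:J} gives
\[
J(u)=J(0)+\E\big[\ip{\alpha+\ell}{u}-\tfrac12\|u\|_B^2\big],\qquad \alpha_t\triangleq A_t-\E_t[A_T],
\]
where $\ell_t\triangleq2x(\phi(T-t)+\varrho)-y_t$. Thus the deterministic schedule $u^0\triangleq\bB^{-1}\ell$ is optimal when there is no signal. The gain from deviating from it by $z\in\cA$ is
\begin{equation}\label{def:W}
\cW(z)\triangleq J(u^0+z)-J(u^0)=\E\big[\ip{\alpha}{z}-\tfrac12\|z\|_B^2\big].
\end{equation}
We call $V\triangleq\sup_{z\in\cA}\cW(z)$ the \emph{optimal gain from the signal}.

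We now restrict the trader's information. Given bounded Borel weights $w=(w_1,\dots,w_n)$ on $[0,T]$, her \emph{forecasts} are the c\`adl\`ag martingales
\begin{equation}\label{def:F}
F^j_t\triangleq\E_t\Big[\int_0^Tw_j(s)\,dA_s\Big]\qquad(j=1,\dots,n).
\end{equation}
Let $\cA(w)\subset\cA$ consist of the strategies that are progressively measurable for the usual augmentation of the filtration generated by $(P,A,F)$, and let $V(w)\triangleq\sup_{z\in\cA(w)}\cW(z)$. Our goal is to compute
\begin{equation}\label{def:r}
r_n\triangleq\sup_{w_1,\dots,w_n}\ \inf\ \frac{V(w)}{V},
\end{equation}
where the infimum runs over all signal models with $V>0$.

\begin{remark}
\begin{enumerate}
\item Since the past of $A$ is observed, knowing $F^j_t$ amounts to knowing $\E_t[\int_t^Tw_j\,dA]$. The weight $1$ gives the expected return until $T$. The weight $T-s$ gives the expected average price over the remaining period. The weight $e^{-ks}$ gives the discounted forecast $\E_t[\int_t^Te^{-k(s-t)}dA_s]$.
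\item Theorem 3.2 of~\cite{NV} uses two forecasts, with the weights denoted there by $S_{4,3}(T-s)$ and $G_3(T-s)$. In general, $n$ counts the scalar backward equations that have to be solved for the signal.
\item The weights may depend on the market parameters, but not on the signal model or on the current time. A forecast $\E_t[\int_t^Tk(t,s)\,dA_s]$ with a general kernel $k$ refers to a new payoff at each instant, so it does not count as a single forecast in~\eqref{def:r}.
\end{enumerate}
\end{remark}

\section{Main result}\label{sec:main}

For $t\in[0,T]$, define the spaces of past round trips and of future trades by
\[
\cP_t\triangleq\Big\{p\in H:\ p=0\text{ on }(t,T],\ \int_0^tp_s\,ds=0\Big\},\qquad
\cU_t\triangleq\{f\in H:\ f=0\text{ on }[0,t)\}.
\]
The kernel of $\bR$ depends only on the later of its two arguments. Hence
\begin{equation}\label{eq:cross}
(f,p)_B=\ip{\bK f}{p}=\ip{f}{\bG p}\qquad(f\in\cU_t,\ p\in\cP_t).
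\end{equation}
It follows that the $B$-orthogonal projection onto $\cP_t$, restricted to $\cU_t$, is compact. Its singular values $\sigma_1(t)\ge\sigma_2(t)\ge\cdots$ with respect to $\|\cdot\|_B$ are the \emph{canonical correlations} at time $t$. Equivalently,
\begin{equation}\label{def:sigma}
\sigma_n(t)=\max_{\substack{E\subset\cU_t\\ \dim E=n}}\ \min_{0\ne f\in E}\ \sup_{0\ne p\in\cP_t}\frac{\ip{f}{\bG p}}{\|f\|_B\|p\|_B}\qquad(0<t<T).
\end{equation}
Set $\bar\sigma_n\triangleq\sup_{0<t<T}\sigma_n(t)$. If $\|f\|_B=\|p\|_B=1$, then $\|f-p\|_B^2\ge2\lambda(\|f\|^2+\|p\|^2)\ge4\lambda/\|\bB\|$. Therefore $\bar\sigma_n\le1-2\lambda/\|\bB\|<1$.

We next describe the strategies. A bounded operator on $H$ is \emph{causal} if it maps every $\cU_t$ into itself. For $a,b\in H$ we write $(a\otimes b)u\triangleq a\ip{b}{u}$.

\begin{definition}
Let $n\ge1$ and $0\le\delta<1$. An \emph{$(n,\delta)$-surrogate} is an operator
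\[
\bN=\bC+\sum_{j=1}^na_j\otimes b_j,\qquad \bC\text{ causal},\quad a_j,b_j\in H,\quad a_1\equiv1,
\]
such that
\begin{equation}\label{eq:surrogate}
|\ip{(\bN-\bB)u}{v}|\le\delta\,\|u\|_B\|v\|_B\qquad(u,v\in H).
\end{equation}
\end{definition}

With a surrogate we associate the functions $e_j\triangleq(\bC^*)^{-1}b_j$, and the weights and matrices
\begin{equation}\label{def:weights}
w_j(s)\triangleq1_{\{j=1\}}+\int_s^Te_j(t)\,dt,\qquad
\Delta(t)\triangleq I_n+\Big(\int_t^Te_i(s)a_j(s)\,ds\Big)_{1\le i,j\le n}.
\end{equation}
With $F$ as in~\eqref{def:F}, the corresponding strategy is
\begin{equation}\label{def:strategy}
u^{\bN}\triangleq u^0+(1-\delta^2)\,\bC^{-1}\Big(A-\sum_{j=1}^na_j\xi^j\Big),\qquad
\xi_t\triangleq\Delta(0)^{-1}F_0+\int_0^t\Delta(s)^{-1}dF_s.
\end{equation}
Lemma~\ref{lem:inverse} shows that all the inverses exist.

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and $\phi,\varrho\ge0$, and let Assumption~\ref{ass:G} hold. Then for every $n\ge1$,
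\begin{equation}\label{eq:main}
r_n=1-\bar\sigma_n^2.
\end{equation}
Moreover, an $(n,\delta)$-surrogate exists for every $\delta\in(\bar\sigma_n,1)$. For every $(n,\delta)$-surrogate $\bN$ and every signal model, the strategy $u^{\bN}$ belongs to $\cA(w)$, with $w$ as in~\eqref{def:weights}, and
\begin{equation}\label{eq:guarantee}
J(u^{\bN})-J(u^0)\ge(1-\delta^2)V.
\end{equation}
\end{theorem}

The proof is given in Section~\ref{subsec:main}. The loss has a simple source. A fully informed trader prepares for later trades by earlier round trips whose distortion works in her favour. The canonical correlations measure how effective the independent modes of such preparation are, and $n$ forecasts cannot detect the need for all of them.

Formula~\eqref{eq:main} also identifies the kernels for which nothing is lost.

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:main}, let $G(t,s)=G(t-s)$ with $G\in L^1(0,T)$. Then $r_n=1$ if and only if $Q(d/dt)G'=0$ in the sense of distributions on $(0,T)$, for some nonzero real polynomial $Q$ of degree at most $n-1$. In that case there are $n$ weights $w$ such that the optimal strategy belongs to $\cA(w)$ in every signal model.

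In particular, $r_2=1$ if and only if $G(t)=c_0+c_1e^{-\rho t}$ or $G(t)=c_0+c_1t$ almost everywhere, for some real constants $c_0,c_1,\rho$.
\end{corollary}

For a power law, then, no finite number of forecasts guarantees the full gain. The next theorem gives the trade-off. We write $r_n(\lambda)$ to show the dependence on $\lambda$.

\begin{theorem}\label{thm:power}
Let $G(t,s)=\kappa(t-s)^{-\beta}$ with $\kappa>0$ and $0<\beta<1$. Fix $T>0$ and $\phi,\varrho\ge0$.
\begin{itemize}
\item[(i)] For every $\lambda>0$ we have $r_1(\lambda)\ge\sin^2(\pi\beta/2)$.
\item[(ii)] If $n(\lambda)\ge1$ and $n(\lambda)/\log(1/\lambda)\to c\in[0,\infty)$ as $\lambda\downarrow0$, then
\begin{equation}\label{eq:law}
\lim_{\lambda\downarrow0}r_{n(\lambda)}(\lambda)=1-\frac{\cos^2(\pi\beta/2)}{\cosh^2\big(\pi^2(1-\beta)c\big)}.
\end{equation}
\item[(iii)] For $\sin^2(\pi\beta/2)<r<1$, as $\lambda\downarrow0$,
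\begin{equation}\label{eq:count}
\min\{n:r_n(\lambda)\ge r\}\sim\frac{1}{\pi^2(1-\beta)}\arcosh\Big(\frac{\cos(\pi\beta/2)}{\sqrt{1-r}}\Big)\log\frac1\lambda.
\end{equation}
\end{itemize}
\end{theorem}

The proof, in Section~\ref{subsec:power}, constructs asymptotically optimal surrogates explicitly.

\begin{remark}
\begin{enumerate}
\item The strategy~\eqref{def:strategy} is a fixed affine function of the paths of $A$ and $F$. In~\eqref{def:r} the trader may also use the law of the signal and nonlinear rules. Theorem~\ref{thm:main} shows that this freedom does not improve the worst case. The proof also shows that the infimum in~\eqref{def:r} can be restricted to Gaussian signals with $C^1$ paths without changing $r_n$.
\item The numerator in~\eqref{def:sigma} does not involve $\lambda$, $\phi$ or $\varrho$, while the denominator is nondecreasing in each of them. Hence $r_n$ is nondecreasing in the temporary impact and in both inventory penalties.
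\item The results are worst-case statements. For a particular signal, such as a one-factor Markov signal with known dynamics, fewer forecasts may suffice. We do not claim that the supremum in~\eqref{def:r} is always attained, and we place no restriction on the trader's memory of the past.
\end{enumerate}
\end{remark}

\section{Illustration}\label{sec:illustration}

Consider first the kernel $G(t)=\kappa\gamma e^{-\rho t}$ of~\cite{NV}, with $\kappa,\gamma,\rho>0$. Corollary~\ref{cor:exact} gives $r_1<r_2=1$, and Theorem~\ref{thm:main} tells us what the second forecast is worth. Take $\phi=\varrho=0$ and put $\nu\triangleq(\rho^2+\kappa\gamma\rho/\lambda)^{1/2}$. The form~\eqref{eq:cross} has rank one:
\[
\ip{f}{\bG p}=\kappa\gamma\int_t^Te^{-\rho(s-t)}f_s\,ds\int_0^te^{-\rho(t-s)}p_s\,ds.
\]
So $\sigma_1(t)$ is $\kappa\gamma$ times the product of the $B$-norms of these two linear functionals. On the half-line $(0,\infty)$, the operator $2\lambda I+\bK$ maps $e^{-\nu s}$ to $\kappa\gamma e^{-\rho s}/(\nu-\rho)$. The squared norm of the functional $f\mapsto\int_0^\infty e^{-\rho s}f_s\,ds$ is therefore $(\nu-\rho)/(\kappa\gamma(\nu+\rho))$. Both squared norms on $[0,T]$ are at most this number. For $t=T/2$ they converge to it as $T\to\infty$, because compactly supported functions with integral zero are dense in $L^2(0,\infty)$. Hence
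\[
r_1\ge\frac{4\nu\rho}{(\nu+\rho)^2}=\lim_{T\to\infty}r_1.
\]
For the impact parameters used in~\cite{NV}, namely $\kappa=\gamma=\rho=1$ and $\lambda=0.5$, this bound is about $0.93$. It tends to zero as $\lambda\downarrow0$.

The power law behaves differently: the first forecast guarantees a positive share uniformly in $\lambda$, and any fixed number of further forecasts adds nothing in the limit $\lambda\downarrow0$. When $\phi=\varrho=0$, the strategy behind Theorem~\ref{thm:power}(i) uses the weight $w_1\equiv1$. Its deviation $z=u-u^0$ solves
\[
\frac{\lambda}{\sin^2(\pi\beta/2)}\,z_t+\kappa\int_0^t(t-s)^{-\beta}z_s\,ds=\frac{\alpha_t}{2}.
\]
For $\beta=1/2$ it earns at least half of the optimal gain, whatever the signal.

Larger shares are obtained from surrogates that describe the effect of a trade on future costs by exponentials with geometrically spaced rates. Table~\ref{tab:power} lists the constant in~\eqref{eq:count} and the ratio of consecutive rates. A very coarse set of time scales is enough.

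\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Guaranteed share $r$ & $0.9$ & $0.99$ & $0.999$\\
\midrule
Forecasts per unit of $\log(1/\lambda)$ & $0.29$ & $0.54$ & $0.77$\\
Ratio of consecutive rates & $931$ & $42$ & $13$\\
\bottomrule
\end{tabular}
\caption{Rounded asymptotic constants for $\beta=1/2$.}\label{tab:power}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:main}

We first show that a surrogate yields a good strategy, then construct surrogates, and finally construct the worst-case signals. We will use several times that
\begin{equation}\label{eq:R}
\bR-1\otimes b_R\ \text{ is causal, where }\ b_R(s)\triangleq2\phi(T-s)+2\varrho.
\end{equation}
Indeed, this operator has the kernel $-2\phi(t-s)^+$.

\begin{lemma}\label{lem:inverse}
For every surrogate, $\bC$ has a bounded causal inverse, and $\Delta(t)$ is invertible for all $t\in[0,T]$.
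\end{lemma}

\begin{proof}
By~\eqref{eq:surrogate},
\begin{equation}\label{eq:coercive}
\ip{\bN u}{u}\ge2\lambda(1-\delta)\|u\|^2\qquad(u\in H).
\end{equation}
Partition $[0,T]$ into intervals $I$ so short that $\sum_j\|a_j1_I\|\,\|b_j1_I\|\le\lambda(1-\delta)$. The compression of $\bC$ to each $L^2(I)$ is then coercive, hence invertible. So $\bC$ is block triangular with invertible diagonal blocks, and it has a block triangular inverse. Any given $t$ can be added to the partition, which shows that $\bC^{-1}$ is causal.

Suppose that $\Delta(t)c=0$ for some $c\in\mathbb R^n$. Put $z\triangleq-\bC^{-1}(1_{[t,T]}\sum_jc_ja_j)\in\cU_t$. Then
\[
\ip{b_i}{z}=-\sum_jc_j\int_t^Te_ia_j\,ds=c_i.
\]
Hence $\bN z=\bC z+\sum_jc_ja_j$ vanishes on $[t,T]$, and so $\ip{\bN z}{z}=0$. By~\eqref{eq:coercive} we get $z=0$, and thus $c=0$.
\end{proof}

\begin{lemma}\label{lem:strategy}
For every $(n,\delta)$-surrogate and every signal model, $u^{\bN}\in\cA(w)$ and~\eqref{eq:guarantee} holds.
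\end{lemma}

\begin{proof}
\emph{Step 1: admissibility.} The function $\Delta^{-1}$ is bounded and absolutely continuous. So $\xi$ is a square integrable martingale, and integration by parts shows that $\xi_t$ is a function of $(F_s)_{s\le t}$. Put
\[
\bar z\triangleq\bC^{-1}\Big(A-\sum_ja_j\xi^j\Big).
\]
Then $\E\|\bar z\|^2<\infty$. Since $\bC^{-1}$ is causal, $\int_0^t\bar z_s\,ds$ is a measurable function of $(A_s,F_s)_{s\le t}$. Its left derivative in $t$, set to zero where it does not exist, is a version of $\bar z$ in $\cA(w)$.

\emph{Step 2: a first order condition.} We claim that
\begin{equation}\label{eq:FOC}
\E\ip{\bN\bar z}{v}=\E\ip{\alpha}{v}\qquad(v\in\cA).
\end{equation}
Let $D(s)\triangleq(e_i(s)a_j(s))_{i,j}=-\Delta'(s)$. The product rule gives
\[
\Delta(t)\xi_t+\int_0^tD(s)\xi_s\,ds=F_t.
\]
Since $\xi$ is a martingale, it follows that
\[
\E_t\Big[\int_0^TD(s)\xi_s\,ds\Big]=\int_0^tD(s)\xi_s\,ds+(\Delta(t)-I_n)\xi_t=F_t-\xi_t.
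\]
By Fubini's theorem, $\ip{e_i}{A}=\int_0^Tw_i\,dA-1_{\{i=1\}}A_T$. We also have $\ip{b_i}{\bar z}=\ip{e_i}{A}-\int_0^T(D(s)\xi_s)_i\,ds$. Combining these identities yields
\[
\E_t\ip{b_i}{\bar z}=\xi^i_t-1_{\{i=1\}}\E_t[A_T].
\]
Since $v$ is adapted and $a_1\equiv1$, we obtain
\[
\E\ip{\bN\bar z}{v}=\E\int_0^Tv_t\Big(A_t-\sum_ja_j(t)\big(\xi^j_t-\E_t\ip{b_j}{\bar z}\big)\Big)dt=\E\int_0^Tv_t\big(A_t-\E_t[A_T]\big)dt,
\]
which is~\eqref{eq:FOC}.

\emph{Step 3: the guarantee.} Regard $\cA$ as a Hilbert space with inner product $[u,v]\triangleq\E(u,v)_B$ and norm $|\cdot|$. Let $\hat z\in\cA$ represent the functional $v\mapsto\E\ip{\alpha}{v}$. Then $\cW(z)=[\hat z,z]-\frac12|z|^2$ and $V=\frac12|\hat z|^2$. By~\eqref{eq:FOC} and~\eqref{eq:surrogate},
\[
[\hat z-\bar z,v]=\E\ip{(\bN-\bB)\bar z}{v}\le\delta\,|\bar z|\,|v|\qquad(v\in\cA).
\]
Hence $|\hat z-\bar z|\le\delta|\bar z|$. With $r=1-\delta^2$ we conclude that
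\[
\cW(r\bar z)-rV=\frac r2\Big(\delta^2|\bar z|^2-|\hat z-\bar z|^2\Big)\ge0.\qedhere
\]
\end{proof}

The construction of surrogates rests on the following completion lemma; see~\cite{GRSW} for matrices. We include a proof for compact operators. Here $s_n$ denotes the $n$-th singular value and $\Pi_E$ the orthogonal projection onto $E$.

\begin{lemma}\label{lem:completion}
Let $\bT$ be a compact operator on a real Hilbert space, and let $U_1\supset\dots\supset U_m$ and $E_1\subset\dots\subset E_m$ be closed subspaces. Suppose that $s_n(\Pi_{E_k}\bT|_{U_k})<\delta$ for all $k$. Then there is a compact operator $\bT'$ with $s_n(\bT')<\delta$ and $\Pi_{E_k}\bT'|_{U_k}=\Pi_{E_k}\bT|_{U_k}$ for all $k$.
\end{lemma}

\begin{proof}
We construct compact operators $\bT_k:U_1\to E_k$ with $s_n(\bT_k)<\delta$ that have the first $k$ prescribed compressions. Extending $\bT_m$ by zero then gives $\bT'$. Start with $\bT_1\triangleq\Pi_{E_1}\bT|_{U_1}$.

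Given $\bT_k$, write $U_1=U_{k+1}\oplus U'$ and $E_{k+1}=E_k\oplus E'$. We look for
\[
\bT_{k+1}=\begin{pmatrix}a&b\\c&X\end{pmatrix},\qquad\text{where}\quad
\begin{pmatrix}a&b\end{pmatrix}=\bT_k,\quad\begin{pmatrix}a\\c\end{pmatrix}=\Pi_{E_{k+1}}\bT|_{U_{k+1}}.
\]
The two prescriptions of $a$ agree because $U_{k+1}\subset U_k$. Choose $\tau<\delta$ which exceeds the $n$-th singular values of this row and this column, and which is not a singular value of $a$.

For a self-adjoint operator $S$, let $\ind S$ be the largest dimension of a subspace on which $S$ is negative definite. This number is invariant under congruence, and hence additive under Schur complements. For a compact operator $L$ put $\Lambda(L)\triangleq\left(\begin{smallmatrix}\tau&L\\L^*&\tau\end{smallmatrix}\right)$. Its eigenvalues other than $\tau$ are the numbers $\tau\pm s_i(L)$ with $s_i(L)>0$. Thus $s_n(L)\le\tau$ if and only if $\ind\Lambda(L)\le n-1$.

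By the choice of $\tau$, the operator $\Lambda(a)$ is invertible. Its Schur complement in $\Lambda(\bT_{k+1})$ acts on $U'\oplus E'$ and has the form
\[
S=\begin{pmatrix}S_1&\tilde X^*\\ \tilde X&S_2\end{pmatrix}.
\]
Here $S_1-\tau$, $S_2-\tau$ and $\tilde X-X$ are compact and do not depend on $X$. Moreover, $S_1$ and $S_2$ are the Schur complements of $\Lambda(a)$ in the operators $\Lambda(\cdot)$ of the row and of the column. Therefore
\[
\ind\Lambda(a)+\ind S_i\le n-1\qquad(i=1,2).
\]
Let $(g_l)$ and $(h_l)$ be orthonormal eigenvectors for the negative eigenvalues of $S_1$ and $S_2$, and let $d\triangleq\min(\ind S_1,\ind S_2)$. Choose $X$ so that $\tilde X=\mu\sum_{l\le d}h_l\otimes g_l$. For large $\mu$, the restriction of $S$ to each invariant plane spanned by $g_l$ and $h_l$, $l\le d$, has negative determinant, and so it has exactly one negative eigenvalue. On the orthogonal complement of these planes, $S$ equals $S_1\oplus S_2$. Hence $\ind S=\max(\ind S_1,\ind S_2)$. It follows that $\ind\Lambda(\bT_{k+1})\le n-1$, that is, $s_n(\bT_{k+1})\le\tau<\delta$.
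\end{proof}

\begin{lemma}\label{lem:existence}
For every $\delta\in(\bar\sigma_n,1)$ there is an $(n,\delta)$-surrogate.
\end{lemma}

\begin{proof}
Take a partition $0=t_0<\dots<t_m=T$ with cells $I_k\triangleq[t_{k-1},t_k]$. Writing $1_{I_k}$ also for multiplication by this indicator, set
\[
\varepsilon\triangleq\frac1{2\lambda}\max_k\max\big(\|\bK1_{I_k}\|,\|(\bK+\bR)1_{I_k}\|\big).
\]
Since $\bK$ and $\bR$ are norm limits of finite rank operators, $\varepsilon$ tends to zero with the mesh.

We will apply Lemma~\ref{lem:completion} in the space $(H,(\cdot,\cdot)_B)$ to $\bT\triangleq\bB^{-1}\bK$, with $U_k\triangleq\cU_{t_{k-1}}$ and $E_k\triangleq\cP_{t_k}$. The supports of these two spaces overlap in one cell, which will give causality between grid points.

Let $f\in U_k$ and $p\in E_k$. Write $f=f'+f''$ with $f'=f1_{I_k}$ and $f''\in\cU_{t_k}$. By~\eqref{eq:cross},
\[
(\bT f,p)_B=(f'',p)_B+\ip{\bK f'}{p},\qquad|\ip{\bK f'}{p}|\le\varepsilon\|f\|_B\|p\|_B.
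\]
Furthermore,
\[
\|f''\|_B^2=\|f\|_B^2-\|f'\|_B^2-2\ip{(\bK+\bR)f'}{f''}\le(1+\varepsilon)\|f\|_B^2.
\]
Consequently $s_n(\Pi_{E_k}\bT|_{U_k})\le\sqrt{1+\varepsilon}\,\bar\sigma_n+\varepsilon$ for all $k$; for $k=m$ note that $f''=0$. This bound is less than $\delta$ if the partition is fine enough.

Let $\bT'$ be given by Lemma~\ref{lem:completion}. Truncating its singular value expansion gives $\bB\bT'=\bD+\bL$, where $\bL$ has rank at most $n-1$ and $|\ip{\bD u}{v}|\le\delta\|u\|_B\|v\|_B$. So $\bN\triangleq\bB-\bD$ satisfies~\eqref{eq:surrogate}, and
\[
\bN=2\lambda I+\bR+\bC_0+\bL,\qquad \bC_0\triangleq\bB(\bT-\bT').
\]
For $f\in\cU_{t_{k-1}}$ we have $\ip{\bC_0f}{p}=0$ for all $p\in\cP_{t_k}$. This means that $\bC_0f$ is constant on $[0,t_k]$. Define $b\in H$ by $\ip{b}{f}=t_1^{-1}\int_0^{t_1}(\bC_0f)_s\,ds$. Then $\bC_0-1\otimes b$ maps $\cU_{t_{k-1}}$ into $\cU_{t_k}$ for every $k$, so it is causal. In view of~\eqref{eq:R}, $\bN$ is the sum of a causal operator, $1\otimes(b+b_R)$ and $\bL$, as required.
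\end{proof}

\begin{lemma}\label{lem:lower}
Let $w_1,\dots,w_n$ be any weights, and let $t\in(0,T)$ and $\varepsilon>0$. Then there is a signal model with $V>0$ and $V(w)\le(1-\sigma_n(t)^2+\varepsilon)V$. Its signal is Gaussian and has $C^1$ paths.
\end{lemma}

\begin{proof}
Let $\Pi_{\cP}$ and $\Pi_{\cU}$ be the $B$-orthogonal projections onto $\cP_t$ and $\cU_t$, and write $\sigma_i=\sigma_i(t)$. Choose $B$-orthonormal $f_1,\dots,f_n\in\cU_t$ with $\Pi_{\cU}\Pi_{\cP}f_i=\sigma_i^2f_i$. Put
\[
v_0\triangleq\bB^{-1}1_{[0,t]},\qquad v_i\triangleq f_i-\Pi_{\cP}f_i\qquad(i=1,\dots,n).
\]
The vector $v_0\ne0$ is $B$-orthogonal to both $\cP_t$ and $\cU_t$. For $i,j\ge1$ we have
\[
(v_i,v_j)_B=(1-\sigma_i^2)1_{\{i=j\}},\qquad \Pi_{\cU}v_i=(1-\sigma_i^2)f_i.
\]
So $v_0,\dots,v_n$ span a space of dimension $n+1$ on which $\|\Pi_{\cU}v\|_B^2\le(1-\sigma_n^2)\|v\|_B^2$.

Each $v_i$ is $B$-orthogonal to $\cP_t$, so each $\bB v_i$ is constant on $[0,t]$. Approximate $\bB v_0,\dots,\bB v_n$ in $H$ by $C^1$ functions that are constant on $[0,t]$ and vanish at $T$. If the approximations are close enough, they span an $(n+1)$-dimensional space of functions $g$ satisfying
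\begin{equation}\label{eq:bad}
\|\Pi_{\cU}\bB^{-1}g\|_B^2\le(1-\sigma_n^2+\varepsilon)\|\bB^{-1}g\|_B^2.
\end{equation}
This space contains some $g\ne0$ with $\int_0^Tw_jg'\,ds=0$ for $j=1,\dots,n$. Put $v\triangleq\bB^{-1}g$.

Let $\zeta$ be standard normal, let $\mathcal F_s$ be the completion of $\sigma(\zeta)$ for all $s$, and set
\[
P_s=A_s\triangleq\zeta\,(g(s)-g(0)).
\]
Then $\alpha=\zeta g$. By~\eqref{def:W},
\[
\cW(z)=\tfrac12\|v\|_B^2-\tfrac12\E\|z-\zeta v\|_B^2,\qquad V=\tfrac12\|v\|_B^2>0.
\]
All forecasts vanish identically, and $P=A=0$ on $[0,t]$. So every $z\in\cA(w)$ is deterministic on $[0,t)$, and hence $(I-\Pi_{\cU})z$ is deterministic. Therefore
\[
\E\|z-\zeta v\|_B^2\ge\E\|(I-\Pi_{\cU})(z-\zeta v)\|_B^2\ge\|(I-\Pi_{\cU})v\|_B^2.
\]
This gives $\cW(z)\le\frac12\|\Pi_{\cU}v\|_B^2$, and~\eqref{eq:bad} completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Lemmas~\ref{lem:strategy} and~\ref{lem:existence} give the statements about surrogates, and they imply $r_n\ge1-\delta^2$ for all $\delta\in(\bar\sigma_n,1)$. Lemma~\ref{lem:lower} gives $r_n\le1-\bar\sigma_n^2$. \qed

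\medskip

\noindent\textbf{Proof of Corollary~\ref{cor:exact}.} Suppose that $Q(d/dt)G'=0$. Then $G$ extends to $\mathbb R$ as an element of a translation invariant space of exponential polynomials, which has dimension at most $n$ and contains the constants. Hence $G(s-t)=\sum_{j=1}^na_j(t)b_j(s)$ with $a_1\equiv1$, and $\bG^*-\sum_ja_j\otimes b_j$ is causal. By~\eqref{eq:R}, $\bB$ itself is an $(n,0)$-surrogate. Lemma~\ref{lem:strategy} shows that $u^{\bB}$ is optimal in every signal model.

Conversely, let $r_n=1$. Then $\sigma_n(T/2)=0$, so the map $p\mapsto(\bG p)|_{(T/2,T)}$ has rank at most $n-1$ on $\cP_{T/2}$. For $\psi\in C_c^\infty(0,T/2)$, the $n$ functions $\psi',\dots,\psi^{(n)}$ belong to $\cP_{T/2}$. So there is a real polynomial $Q_\psi$ of degree at most $n-1$, with coefficient vector of norm one, such that
\[
Q_\psi(d/dt)(G'*\psi)=0\quad\text{on }(T/2,T).
\]
Let $\psi$ run through mollifiers concentrating at $s\in(0,T/2)$, and pass to a subsequence along which $Q_\psi$ converges. We obtain $Q_s\ne0$ with $Q_s(d/dt)G'=0$ on $(T/2-s,T-s)$. These intervals cover $(0,T)$. Thus $G'$ is real analytic on $(0,T)$, and any one of these equations holds on the whole interval. The last statement of the corollary is the case $\deg Q\le1$. \qed

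\subsection{Proof of Theorem~\ref{thm:power}}\label{subsec:power}

Throughout this section,
\[
\theta\triangleq\frac{(1-\beta)\pi}2,\qquad \delta_\beta(\eta)\triangleq\frac{\sin\theta}{\cosh(\pi\eta)}=\frac{\cos(\pi\beta/2)}{\cosh(\pi\eta)},\qquad L_\lambda\triangleq\frac{\log(1/\lambda)}{1-\beta}.
\]
The Laplace transform of the kernel is $Z(s)\triangleq\kappa\Gamma(1-\beta)s^{\beta-1}$. Put $q(\omega)\triangleq2\operatorname{Re}Z(i\omega)>0$ for $\omega\neq0$. Then
\begin{equation}\label{eq:phase}
2\cos\theta\,Z(i\omega)=e^{-i\theta}q(\omega)\qquad(\omega>0).
\end{equation}
This constant phase is also used in~\cite{Games}, in the study of execution games.

Let $M$ be a measurable function on the imaginary axis with $M(-i\omega)=\overline{M(i\omega)}$ and $|M(i\omega)|\le\mathrm{const}\,|\omega|^{\beta-1}$. Define an operator on $H$ by
\[
\ip{\Op(M)u}{v}\triangleq\frac1{2\pi}\int_{\mathbb R}M(i\omega)\,\hat u(\omega)\overline{\hat v(\omega)}\,d\omega,\qquad\hat u(\omega)\triangleq\int e^{-i\omega t}u_t\,dt.
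\]
It is bounded, by Plancherel's theorem and the estimate $|\hat u|\le\sqrt T\|u\|$. We need two facts about it.

\begin{itemize}
\item[(a)] If $M$ is analytic in a neighbourhood of $\{\operatorname{Re}s\ge0\}\setminus\{0\}$ and satisfies $|M(s)|\le\mathrm{const}\,|s|^{\beta-1}$ on that set, then $\Op(M)$ is causal. Indeed, $M(\varepsilon+\cdot)$ is bounded and analytic in the right half-plane, so it is a causal multiplier by the Paley--Wiener theorem. Now let $\varepsilon\downarrow0$ and use dominated convergence. The same limit shows that $\Op(Z)=\bG$, so that $\bK$ has the symbol $q$.
\item[(b)] If $|M(i\omega)-q(\omega)|\le\delta q(\omega)$ for $\omega>0$, then $2\lambda I+\bR+\Op(M)$ satisfies~\eqref{eq:surrogate}. This follows from the Cauchy--Schwarz inequality with weight $q$ and from $\ip{\bK u}{u}\le\|u\|_B^2$.
\end{itemize}

\begin{lemma}\label{lem:powerupper}
Let $\eta>0$ and $0<\varepsilon<1-\delta_\beta(\eta)$. As $\lambda\downarrow0$, there are $(n,\delta_\beta(\eta)+\varepsilon)$-surrogates with $n=(\eta/\pi+o(1))L_\lambda$.
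\end{lemma}

\begin{proof}
\emph{Step 1: a symbol with constant relative error.} Define
\[
M(s)\triangleq2\cos\theta\,Z(s)\big(\cos\theta-\sin\theta\tanh(\pi\eta)\cot(\eta\log s)\big).
\]
For real $x$, the point $\cot(x+i\pi\eta/2)$ lies on the circle with centre $-i\coth(\pi\eta)$ and radius $1/\sinh(\pi\eta)$. So for $s=i\omega$ with $\omega>0$, the last factor of $M(s)$ lies on the circle with centre $e^{i\theta}$ and radius $\delta_\beta(\eta)$. By~\eqref{eq:phase},
\begin{equation}\label{eq:circle}
|M(i\omega)-q(\omega)|=\delta_\beta(\eta)\,q(\omega).
\end{equation}

\emph{Step 2: its noncausal part.} The poles of $M$ in the right half-plane are the points $k_j\triangleq e^{\pi j/\eta}$, $j\in\mathbb Z$. They are simple, with principal parts $c_\eta k_j^\beta/(k_j-s)$, where
\[
c_\eta\triangleq\kappa\Gamma(1-\beta)\sin(2\theta)\tanh(\pi\eta)/\eta.
\]
The series $M_-(s)\triangleq\sum_{j\in\mathbb Z}c_\eta k_j^\beta/(k_j-s)$ converges locally uniformly away from $0$ and the poles, because $0<\beta<1$. Both $M$ and $M_-$ are multiplied by $k_1^{\beta-1}$ when $s$ is multiplied by $k_1$. Their difference has no poles in the half-plane, so it is bounded on $\{\operatorname{Re}s\ge0,\ 1\le|s|\le k_1\}$. By scaling it satisfies the bound in~(a). Thus $\Op(M-M_-)$ is causal.

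The function $1/(k-i\omega)$ is the symbol of $u\mapsto\int_t^Te^{-k(s-t)}u_s\,ds$. Scaling also gives $\sum_jk_j^\beta/|k_j-i\omega|\le\mathrm{const}\,|\omega|^{\beta-1}$, so we may sum term by term:
\[
(\Op(M_-)u)_t=\int_t^Th(s-t)u_s\,ds,\qquad h(\tau)\triangleq c_\eta\sum_{j\in\mathbb Z}k_j^\beta e^{-k_j\tau}.
\]
The series for $h$ converges in $L^1(0,T)$.

\emph{Step 3: truncation.} The terms of $h$ with $j>j_\lambda$ have total $L^1$ norm at most $c_\eta\sum_{j>j_\lambda}k_j^{\beta-1}$. This is at most $\varepsilon\lambda$ for some $j_\lambda=\eta L_\lambda/\pi+O(1)$, and we discard these terms.

The sum of the terms with $j<0$ has all its derivatives bounded on $[0,T]$ by the single constant $c_\eta\sum_{j<0}k_j^\beta$. We replace this sum by its Taylor polynomial of degree $m_\lambda-1$ at zero. The error in $L^1(0,T)$ is at most $\mathrm{const}\,T^{m_\lambda}/m_\lambda!$, which is at most $\varepsilon\lambda$ for some $m_\lambda=o(L_\lambda)$.

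Call the resulting function $\tilde h$. Let $\bN$ be the operator $2\lambda I+\bR+\Op(M)$ with $h$ replaced by $\tilde h$. By Young's inequality, this changes the bilinear form by at most $2\varepsilon\lambda\|u\|\|v\|\le\varepsilon\|u\|_B\|v\|_B$. By~(b) and~\eqref{eq:circle}, $\bN$ satisfies~\eqref{eq:surrogate} with $\delta=\delta_\beta(\eta)+\varepsilon$.

Finally, $\tilde h(s-t)$ is a sum of $j_\lambda+1+m_\lambda$ products $a(t)b(s)$. Extending the integral over $[t,T]$ to $[0,T]$ changes the operator only by a causal one. Together with~\eqref{eq:R}, this shows that $\bN$ is a surrogate with $n=j_\lambda+m_\lambda+2$.
\end{proof}

The matching bound comes from the scale invariance of the kernel around a fixed time.

\begin{lemma}\label{lem:powerlower}
Let $\eta>0$ and $0<\delta<\delta_\beta(\eta)$. As $\lambda\downarrow0$, the number of indices $n$ with $\sigma_n(T/2)\ge\delta$ is at least $(\eta/\pi-o(1))L_\lambda$.
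\end{lemma}

\begin{proof}
\emph{Step 1: logarithmic time.} Let $I=[x_0,x_1]$ with $e^{x_1}\le T/2$. For real $g\in L^2(I)$, extended by zero, define $f$ to the right of $T/2$ and $p$ to the left of $T/2$ by
\[
f(T/2+\tau)=p(T/2-\tau)\triangleq\tau^{\beta/2-1}g(\log\tau)\qquad(0<\tau\le T/2),
\]
and set them to zero elsewhere. The substitution $\tau=e^x$ gives
\[
\ip{\bK f}{f}=\ip{\bK p}{p}=\frac\kappa{2\pi}\int\Phi\,|\hat g|^2d\omega,\qquad\ip{\bK f}{p}=\frac\kappa{2\pi}\int\Psi\,|\hat g|^2d\omega,
\]
where $\Phi$ and $\Psi$ are the Fourier transforms of the integrable functions $|2\sinh(x/2)|^{-\beta}$ and $(2\cosh(x/2))^{-\beta}$. Both are Beta integrals. With $z=\beta/2+i\omega$, the reflection formula gives
\begin{align*}
\Phi(\omega)&=2\operatorname{Re}\frac{\Gamma(z)\Gamma(1-\beta)}{\Gamma(1-\bar z)}=\frac2\pi|\Gamma(z)|^2\,\Gamma(1-\beta)\sin(\pi\beta/2)\cosh(\pi\omega),\\
\Psi(\omega)&=\frac{|\Gamma(z)|^2}{\Gamma(\beta)}=\delta_\beta(\omega)\,\Phi(\omega).
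\end{align*}
The function $\Phi$ is positive, bounded and continuous. So there are $c_1,c_2>0$ such that $\kappa(\Psi-\delta\Phi)\ge c_1$ on $[-\eta,\eta]$ and $\kappa(\Psi-\delta\Phi)\ge-c_2$ on $\mathbb R$. Fix $\varepsilon\in(0,1)$ with $c_1(1-\varepsilon)>(c_2+2)\varepsilon$.

\emph{Step 2: the other costs.} We have
\[
\|f\|^2\le e^{(\beta-1)x_0}\|g\|^2,\qquad
\ip{\bR f}{f}\le2(\phi T+\varrho)\Big(\int|f|\,dt\Big)^2\le\frac{2(\phi T+\varrho)}{\beta}e^{\beta x_1}\|g\|^2,
\]
and the same bounds hold for $p$. Fix $x_1$, independently of $\lambda$, so that the last coefficient is at most $\varepsilon$. Define $x_0$ by $2\lambda e^{(\beta-1)x_0}=\varepsilon$. Then $|I|=L_\lambda+O(1)$, and
\begin{equation}\label{eq:norms}
\|f\|_B\|p\|_B\le\ip{\bK f}{f}+2\varepsilon\|g\|^2.
\end{equation}

\emph{Step 3: counting.} We use Landau's trace argument~\cite{Lan}. The operator on $L^2(I)$ with kernel $\sin(\eta(x-x'))/(\pi(x-x'))$ has the quadratic form $\frac1{2\pi}\int_{-\eta}^\eta|\hat g|^2d\omega$. Its eigenvalues $\mu_i\in[0,1]$ satisfy $\sum\mu_i=\eta|I|/\pi$. Computing its Hilbert--Schmidt norm gives $\sum\mu_i^2=(\eta/\pi-o(1))|I|$. Hence
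\[
\sum_{\mu_i<1-\varepsilon}\mu_i\le\frac1\varepsilon\sum_i\mu_i(1-\mu_i)=o(|I|),
\]
and at least $(\eta/\pi-o(1))|I|$ eigenvalues are at least $1-\varepsilon$.

Let $g\ne0$ belong to the span of the corresponding eigenfunctions and satisfy $\int e^{\beta x/2}g(x)\,dx=0$. This condition costs at most one dimension, and it ensures that $p\in\cP_{T/2}$. By~\eqref{eq:cross} and~\eqref{eq:norms},
\[
(f,p)_B-\delta\|f\|_B\|p\|_B\ge\big(c_1(1-\varepsilon)-c_2\varepsilon-2\varepsilon\big)\|g\|^2>0.
\]
The map $g\mapsto f$ is linear and injective, so the claim follows from~\eqref{def:sigma}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:power}.} \emph{(i):} By~\eqref{eq:phase}, for $\omega>0$,
\[
|2\cos^2\theta\,Z(i\omega)-q(\omega)|=|e^{-i\theta}\cos\theta-1|\,q(\omega)=\sin\theta\,q(\omega).
\]
By~(b) and~\eqref{eq:R}, the operator $2\lambda I+\bR+2\cos^2\theta\,\bG$ is a $(1,\sin\theta)$-surrogate. Lemma~\ref{lem:strategy} gives $r_1\ge\cos^2\theta=\sin^2(\pi\beta/2)$.

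\emph{(ii):} Put $\eta_*\triangleq\pi(1-\beta)c$, so that $n(\lambda)=(\eta_*/\pi+o(1))L_\lambda$. For $\eta>\eta_*$, Lemma~\ref{lem:powerlower} and Theorem~\ref{thm:main} give
\[
\limsup_{\lambda\downarrow0}r_{n(\lambda)}(\lambda)\le1-\delta_\beta(\eta)^2.
\]
For $0<\eta<\eta_*$, Lemmas~\ref{lem:powerupper} and~\ref{lem:strategy} and the monotonicity of $r_n$ in $n$ give
\[
\liminf_{\lambda\downarrow0}r_{n(\lambda)}(\lambda)\ge1-\delta_\beta(\eta)^2.
\]
If $c=0$, the latter bound holds with $\eta=0$ by~(i). Letting $\eta\to\eta_*$ yields~\eqref{eq:law}.

\emph{(iii):} The right-hand side of~\eqref{eq:law} is continuous and strictly increasing in $c$. It equals $r$ when $c$ is the coefficient of $\log(1/\lambda)$ in~\eqref{eq:count}. Apply~(ii) with $n(\lambda)=\lceil c\log(1/\lambda)\rceil$ for $c$ slightly below and slightly above this value, and use the monotonicity of $r_n$ in $n$. \qed

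\end{document}
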